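# Consistency thresholds and minimax rates for self-selected interval data with nearly uniform random splits

Claude

*Autonomous unpublished manuscript*

**Abstract** In a two-stage survey with self-selected intervals, each of $n$ respondents states an interval covering at most $m$ of the $k$ cells of a grid, and is then asked to choose among at most $s$ sub-intervals. The nonparametric maximum likelihood estimator is known to be strongly consistent on a fixed grid. This paper treats all values of $n,k,m,s$, with the mean absolute error of the distribution function on the grid as loss. The split points are assumed to be drawn uniformly up to constant factors. The refusal probability is bounded away from one and depends at most on the stated interval. The maximum likelihood estimator is shown to be strongly consistent over this model if and only if $\min\{m/k,\,m^2/n\}\to0$, and the order of its maximal risk is found for $s=2$. The minimax risk is determined up to constants for every $s$ and is attained by an explicit estimator. Strong consistency is achievable if and only if $\min\{m/k,\,m^2/(n\log n)\}\to0$. If the refusal probability is constant, it is achievable on every sequence of grids.

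**Keywords** Informative interval censoring · Self-selected intervals · Nonparametric maximum likelihood · Minimax risk · Nonresponse

## 1 Introduction

A person who is asked what last month's groceries cost may well prefer "between 250 and 320 EUR" to a single figure. Fixed brackets in a questionnaire allow for such uncertainty, but they also influence the answers. Belyaev and Kriström (2010) therefore let the respondents choose their own intervals. This choice may depend on where the true value lies. The censoring is thus informative, and the estimator of Turnbull (1976) can be biased.

To recover the missing information, Belyaev and Kriström (2012, 2015) added a follow-up question in which the stated interval is divided at all points of a grid. Angelov and Ekström (2017) shortened this question to two or three randomly generated alternatives and gave a strong consistency theorem for a nonparametric maximum likelihood estimator (NPMLE). Later work covers parametric families (Angelov and Ekström 2019) and quantile regression (Angelov et al. 2024). The nonparametric theorem keeps the grid fixed and gives no rate. It leaves open how fine the grid may be, how much is lost by shortening the question, and whether the NPMLE makes good use of the data.

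Related questions have been studied for noninformative censoring. With one inspection time the usual rate is $n^{-1/3}$ (Groeneboom and Wellner 1992), and Tang et al. (2012) describe the effect of a growing grid. With two inspection times that can be arbitrarily close, Birgé (1999) obtained the optimal rate $(n\log n)^{-1/3}$; see also Groeneboom and Ketelaars (2011). When a single inspection time depends on covariates, van der Laan and Robins (1998) and van der Vaart and van der Laan (2006) avoid stratified maximum likelihood by inverse probability weighting.

Refusals lead to a different literature, since the stated interval acts as a discrete covariate. For a scalar mean or treatment effect with $J$ covariate categories, Zeng et al. (2024) showed that the plug-in estimator needs $J=o(n)$ and that every estimator needs $J=o(n\log n)$. Tan and Syrgkanis (2026) matched their lower bound by polynomial approximation.

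Here we replace the fixed-grid theorem by a necessary and sufficient condition for strong consistency of the NPMLE, together with finite-sample bounds. We then determine the minimax risk jointly in the sample size, the grid size, the maximal width of the stated intervals and the number of alternatives. The results concern nearly uniform splits and refusals that depend at most on the stated interval. They cover the 2-split design, the all-split design and every number of alternatives in between. Sections 2 and 3 specify the sampling scheme and the model. Section 4 contains the estimators and the theorems, Sect. 5 compares designs and estimators, and Sect. 6 discusses limitations. All proofs are in the Appendix.

## 2 Sampling scheme

A pilot stage supplies grid points $d_0<\dots<d_k$, and we condition on its outcome. We identify $d_t$ with $t$ and the cell $(d_{j-1},d_j]$ with $j$.

The main stage has $n\ge3$ accepted respondents. At the first question (Qu1), each states an interval $\mathbf u_h=(l_h,r_h]$ that contains the true value. Its width $m_h=r_h-l_h$ is at most a known number $m$. The choice $m=k$ imposes no restriction.

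Let $2\le s\le m\le k$. If $m_h\ge2$, the interviewer draws and records a set $S$ of $\min(s,m_h)-1$ interior grid points of $\mathbf u_h$, with known probability $\delta_h(S)$. At the second question (Qu2), the respondent either selects the resulting sub-interval that contains the true value or refuses to answer. Throughout the paper we assume that, for a fixed $c_0\in(0,1]$ and all such $h$ and $S$,

$$c_0\le\delta_h(S)\binom{m_h-1}{|S|}\le c_0^{-1}.\tag{1}$$

Uniform splitting corresponds to $c_0=1$. The cases $s=2,3$ are the designs of Angelov and Ekström (2017), and $s=m$ is the all-split design.

*Remark 1* On a fixed grid, (1) only says that every split has positive probability, as in Proposition 1 of Angelov and Ekström (2017). Their Theorem 1 is stated under the weaker condition that a single cell is selected with positive probability, but that alone does not suffice. If $k=3$, everybody states $(0,3]$ and the split is always at $1$, then the masses of cells 2 and 3 cannot be separated.

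## 3 Statistical model

Let $X\in\{1,\dots,k\}$ be the cell containing the value of an accepted respondent, $H$ the index of the stated interval, and $A$ the indicator of answering Qu2. Respondents are i.i.d. The joint law of $(X,H)$ is arbitrary, subject to $X\in\mathbf u_H$. We write

$$F(t)=\mathrm P(X\le t),\qquad w_h=\mathrm P(H=h),\qquad F_h(t)=\mathrm P(X\le t\mid H=h).$$

Given $H=h$ with $m_h\ge2$, the variables $X,S,A$ are independent, and

$$\gamma_h=\mathrm P(A=1\mid H=h)\ge\gamma,$$

where $\gamma\in(0,1)$ is fixed. Let $\mathcal P$ be the class of all these laws. Let $\mathcal P_0$ be the subclass in which the unknown $\gamma_h$ does not depend on $h$.

For an estimator $G$ and a class $\mathcal Q$, put

$$\|G-F\|=\frac1k\sum_{t=1}^{k-1}|G(t)-F(t)|,\qquad R(G,\mathcal Q)=\sup_{\mathcal Q}\mathrm E\|G-F\|.$$

On an equally spaced grid, this loss is the Wasserstein distance divided by the range. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and those denoted by $c$ and $C$, depend only on $c_0$ and $\gamma$.

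In asymptotic statements, $k,m,s$ and the design may depend on $n$. An estimator is *strongly consistent over* $\mathcal Q$ if its loss tends to zero almost surely along every sequence of laws from $\mathcal Q$. The samples for different $n$ may be coupled in any way.

## 4 Estimation

We first analyze the NPMLE. We then construct another estimator and show that its risk has the smallest possible order.

### 4.1 The maximum likelihood estimator

Let $n_h$ respondents state $\mathbf u_h$, let $a_h$ of them answer Qu2, and put $\widehat w_h=n_h/n$. Denote the sub-interval selected by respondent $i$ by $I_i$. Let $\widetilde p^{\,h}$ maximize

$$L_h(p)=\prod_{i:\,H_i=h,\ A_i=1}p(I_i)$$

over all probability distributions $p$ on the cells of $\mathbf u_h$, and let $\widetilde F_h$ be its distribution function. Any maximizer may be used when $a_h\ge1$. When $a_h=0$ we take the uniform distribution, following Remark 5 of Angelov and Ekström (2017). The NPMLE is

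$$\widetilde F=\sum_h\widehat w_h\widetilde F_h.\tag{2}$$

Angelov and Ekström (2017) proceed in two steps. They convert $\widehat w_h$ and $\widetilde p^{\,h}$ by Bayes' formula into estimates $\widetilde w_{h|j}$ of $\mathrm P(H=h\mid X=j)$. They then maximize the likelihood over the cell probabilities $q_j$ with these estimates held fixed. (Where Bayes' formula gives $0/0$, any distribution on the intervals containing $j$ may be used.)

**Proposition 1** *The cell probabilities of (2) solve the second maximization. Every other solution also has the form (2), for some choice of maximizers of the $L_h$.*

**Theorem 1** *Assume (1), and let $\mathcal Q$ be $\mathcal P_0$ or $\mathcal P$.*

(i) *For all $n\ge3$ and $2\le s\le m\le k$,*

$$\frac1{\sqrt n}+\frac mk\min\Big\{1,\frac{km}n\Big\}\lesssim R(\widetilde F,\mathcal Q)\lesssim\frac1{\sqrt n}+\frac mk\min\Big\{1,\Big(\frac{km}n\Big)^{1/10}\Big\}.$$

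(ii) *The estimator $\widetilde F$ is strongly consistent over $\mathcal Q$ if and only if $\min\{m/k,\ m^2/n\}\to0$.*

(iii) *If $s=2$, then*

$$R(\widetilde F,\mathcal Q)\asymp\frac1{\sqrt n}+\frac mk\min\Big\{1,\Big(\frac{km}n\Big)^{1/3},\Big(\frac{km^2}n\Big)^{1/2}\Big\}.$$

*The lower bound in (iii) holds even if nobody refuses to answer.*

For fixed $k$, part (ii) gives almost sure convergence of all estimated cell probabilities, which is the earlier consistency result.

### 4.2 A weighted estimator

Put $\lambda=1$ if $s=2$ and $\lambda=\log\min(n,k)$ if $s\ge3$. Define

$$N=n\lambda\Big(\frac{sk}m\Big)^2,\qquad D=\lceil m/s\rceil,\qquad b_0=\lceil kN^{-1/3}\rceil,\qquad b=\min(D,b_0).$$

Consider a respondent who states $\mathbf u_h$ and answers Qu2. The indicator $\Delta(t)=\mathbb 1\{X\le t\}$ is then known on the set $S^*=S\cup\{t\in\mathbb Z:t\le l_h\text{ or }t\ge r_h\}$. For a set $T$ of one integer, or of two integers when $s\ge3$, we use the Horvitz–Thompson weight

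$$\xi_T=\mathbb 1\{T\subset S^*\}/\mathrm P(T\subset S^*\mid H=h).$$

For a probability mass function $g$ on the positive integers, let

$$U(t)=\xi_{\{t\}}\Delta(t),\qquad V_g(t)=\sum_vg(v)\,\xi_{\{t-v,t\}}\{\Delta(t)-\Delta(t-v)\}.$$

Let $\beta$ be uniform on $\{0,\dots,b-1\}$ and $\omega$ uniform on $\{1,\dots,D\}$. For $s\ge3$, let $\kappa(v)=1/(\Lambda v)$ on $b\le v\le2D$, where $\Lambda$ is the normalizing constant. The idea of harmonic weights is due to Birgé (1999). With $*$ denoting convolution on $\mathbb Z$, set

$$Y=\begin{cases}\beta*U,&s=2,\\ \beta*(V_\kappa+\kappa*V_\omega+\kappa*\omega*U),&s\ge3,\end{cases}\qquad Z(t)=Y(t)\mathbb 1\{l_h<t<r_h\}.$$

The expectations of the three terms telescope. The middle term serves to keep the variance of the right order when $s$ is large.

Next we correct for refusals. Divide the intervals of width at least two into groups $\ell=1,\dots,J$. For $\mathcal P_0$ there is a single group, and for $\mathcal P$ each interval is its own group. Let $n_\ell$ be the number of respondents in group $\ell$ and $a_\ell$ the number of them who answer Qu2. Let $\bar Z_\ell$ be the average of $Z$ over the latter, with $\bar Z_\ell=0$ if $a_\ell=0$. With $K=\lceil(\log n)/30\rceil$, put

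$$f(a)=\frac{2(-1)^a}{K(K+a+1)}\binom{K+a+1}{2a+2}\Big(\frac{n-1}K\Big)^a\binom{n-1}a^{-1},\qquad 0\le a<K,$$

and $f(a)=0$ for $a\ge K$. The estimator is

$$\widehat F(t)=\frac1n\sum_{i=1}^n\mathbb 1\{r_{H_i}\le t\}+\frac1n\sum_{\ell=1}^J\{n_\ell-(n_\ell-a_\ell)f(a_\ell)\}\bar Z_\ell(t).\tag{3}$$

The function $f$ comes from a Chebyshev polynomial and compensates for groups in which nobody answers. This device is adapted from the support size estimator of Wu and Yang (2019).

*Remark 2* Truncating the values of $\widehat F$ to $[0,1]$ and sorting them gives a distribution function and does not increase the loss.

### 4.3 Minimax risk

Define

$$\rho=\frac1{\sqrt n}+\min\Big\{\Big(\frac kN\Big)^{1/2},\,N^{-1/3}\Big\},\qquad\tau=\min\Big\{\frac mk,\ \frac{m^2}{n\log n}\Big\}.$$

**Theorem 2** *Assume (1). For all $n\ge3$ and $2\le s\le m\le k$,*

$$\inf_GR(G,\mathcal P_0)\asymp\rho,\qquad\inf_GR(G,\mathcal P)\asymp\rho+\tau,$$

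*where the infima are over all estimators. Both orders are attained by (3) with the corresponding grouping.*

For $n\ge9$, let $\widehat F^{\rm med}$ be the pointwise median of three copies of (3), computed from disjoint subsamples of size $\lfloor n/3\rfloor$.

**Corollary 1** *Assume (1). With a single group, $\widehat F^{\rm med}$ is strongly consistent over $\mathcal P_0$ for all sequences $k,m,s$. A strongly consistent estimator over $\mathcal P$ exists if and only if $\tau\to0$. In that case $\widehat F^{\rm med}$ with one group per interval is such an estimator.*

## 5 Comparison of designs and estimators

Table 1 specializes Theorem 2 to unrestricted intervals and a constant refusal probability. For very fine grids, the first two rows agree with the classical rates for one and two noninformative inspection times. Arbitrary self-selection therefore does not change these rates.

**Table 1** Order of the minimax risk over $\mathcal P_0$ when $m=k$

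| Design | Minimax risk |
|---|---|
| 2-split | $\min\{(k/n)^{1/2},\ n^{-1/3}\}$ |
| 3-split | $\min\{(k/(n\log k))^{1/2},\ (n\log n)^{-1/3}\}$ |
| all-split | $n^{-1/2}$ |

Theorem 2 also shows how many alternatives are needed to match the all-split design. The minimax risk over $\mathcal P_0$ has order $n^{-1/2}$ exactly when

$$s\gtrsim\frac mk\cdot\frac{\min\{k^{1/2},n^{1/4}\}}{\sqrt\lambda}.$$

In particular, two alternatives suffice if $m\lesssim\sqrt k$.

For $s=2$ and $m=k\le\sqrt n$, the maximal risk of the NPMLE is given by the first row of Table 1 with $n/k^2$ in place of $n$. When $k\le n^{1/5}$, it exceeds the minimax risk by a factor of order $k$. When $k\asymp\sqrt n$, it stays bounded away from zero, whereas (3) has risk of order $n^{-1/3}$ over $\mathcal P_0$ and $1/\log n$ over $\mathcal P$.

## 6 Concluding comments

For nearly uniform splits, we have found the exact range of grids on which the NPMLE is strongly consistent, the larger range on which some estimator is, and the minimax risk. The NPMLE fits each stated interval separately. The resulting biases can all point in the same direction, so averaging does not remove them.

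For $s\ge3$, Theorem 1 gives the consistency threshold of the NPMLE but not the exact order of its risk. The lower bounds are worst-case statements and do not cover designs that violate (1). Constants have not been optimized. In particular, $K=1$ at realistic sample sizes, so the logarithmic gain in $\tau$ is of theoretical interest only.

## Appendix

We use symmetrization, contraction and the inequalities of Efron–Stein and McDiarmid as in Boucheron et al. (2013), and the methods of Le Cam and Assouad as in Tsybakov (2009).

Write $\theta=m/k$. There are at most $km$ admissible intervals. Call an interval *wide* if $m/2<m_h\le m$; then $m_h-1\ge m/4$. The number of wide intervals is $J_0=\sum_{m/2<u\le m}(k-u+1)\ge km/8$.

Let everybody state a single cell, and let $X\in\{1,k\}$ with $\mathrm P(X=1)=1/2\pm c/\sqrt n$. Le Cam's two-point method gives

$$\inf_GR(G,\mathcal P_0)\gtrsim n^{-1/2}.\tag{4}$$

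**Lemma 1** (a) *Let $(T_i,W_i)$ be finitely many independent pairs, with $T_i$ integer-valued and $W_i$ square integrable. Put $M(t)=\sum_iW_i\mathbb 1\{T_i\le t\}$. Then $\mathrm E\sup_t|M(t)-\mathrm EM(t)|^2\le16\sum_i\mathrm EW_i^2$.*

(b) *If $a\sim\mathrm{Bin}(n,p)$ and $j\ge1$ is an integer, then $\mathrm E(a+1)^{-j}\le j!\,\{(n+1)p\}^{-j}$.*

*Proof of Lemma 1* For (a), symmetrize, condition on the pairs, order them by $T_i$ and apply Doob's inequality. For (b), use $(a+1)^{-j}\le j!/\{(a+1)\cdots(a+j)\}$ and
$$\binom na\frac1{(a+1)\cdots(a+j)}=\binom{n+j}{a+j}\frac1{(n+1)\cdots(n+j)}.\qquad\square$$

*Proof of Proposition 1* As a function of the joint law of $(H,X)$, the log-likelihood is $\sum_hn_h\log w_h+\sum_h\log L_h(p^h)$ plus a constant. Its maximizers are exactly the laws in which $w=\widehat w$ and each $p^h$ maximizes $L_h$. The second step maximizes the same function over the joint laws $\widetilde w_{h|j}q_j$. This family contains a global maximizer, obtained by taking $q$ from (2). Hence all its maximizers are global maximizers. □

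*Proof of Theorem 1* **Upper bound in (i).** Fix an interval of width $u\ge2$ and condition on $a=a_h\ge1$. Let $p$ be the true conditional distribution of $X$, and put

$$s'=\min(s,u),\qquad e_h=u^{-1}\sum_t|\widetilde F_h(t)-F_h(t)|\le1.$$

We bound $e_h$ in two ways. The first uses the convexity argument of van de Geer (1993). For a distribution $g$ on $\mathbf u_h$ with distribution function $G$, put

$$\psi_g(I)=\frac{g(I)-p(I)}{g(I)+p(I)},\qquad\Psi'=\sup_g\sum_{i=1}^a\{\psi_g(I_i)-\mathrm E\psi_g(I_i)\}\ge0.$$

Comparing the likelihood at $g=\widetilde p^{\,h}$ with that at $(g+p)/2$ gives $0\le\sum_i\log(1+\psi_g(I_i))\le\sum_i\psi_g(I_i)$. For every fixed $g$, the Cauchy–Schwarz inequality and (1) give

$$-\mathrm E\psi_g=\frac12\mathrm E_S\sum_I\frac{(g(I)-p(I))^2}{g(I)+p(I)}\ge\mathrm E_S\max_{t\in S}|G(t)-F_h(t)|^2\ge\frac{c_0}u\sum_t|G(t)-F_h(t)|^2,$$

where $I$ runs over the offered sub-intervals and $0/0=0$. Thus $c_0ae_h^2\le\Psi'$.

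For $\eta>0$ we have

$$\mathrm P(p(I_i)\le\eta)\le s'\eta,\qquad\mathrm E[p(I_i)^{-2};\,p(I_i)>\eta]\le s'/\eta.$$

Moreover, $|\psi_g|\le1$, and $\psi_g(I)$ is $2/p(I)$-Lipschitz in $g(I)$. Symmetrize, and apply contraction to the terms with $p(I_i)>\eta$. The resulting process is linear in $g$, so its supremum is attained at a point mass. Since $\mathbb 1\{x\in I_i\}$ is a difference of two threshold indicators, Lemma 1(a) yields $\mathrm E\Psi'\lesssim as'\eta+(as'/\eta)^{1/2}$. Taking $\eta=(as')^{-1/3}$ gives $\mathrm E\Psi'\lesssim(as')^{2/3}$.

For the second bound, the first-order conditions give $\widetilde p^{\,h}=a^{-1}\sum_i\widetilde p^{\,h}(\cdot\mid I_i)$. Since $X_i\in I_i$,

$$ae_h\le\Psi'':=\frac1u\sum_i|I_i|+\frac1u\sum_t\Big|\sum_i\big(\mathbb 1\{X_i\le t\}-F_h(t)\big)\Big|.$$

A cell at distance $v$ from $X_i$ lies in $I_i$ with probability at most $c_0^{-1}\{1-(s'-1)/(u-1)\}^v$. Hence $\mathrm E|I_i|\lesssim u/s'$ and $\mathrm E\Psi''\lesssim a/s'+\sqrt a$.

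Let $\Psi_h=\min(\Psi',\Psi'')$, with $\Psi_h=0$ if $a_h=0$ or $m_h=1$. Considering $s'\le a^{1/5}$ and $s'>a^{1/5}$ separately, we obtain

$$a_he_h^2\lesssim\Psi_h,\qquad\mathrm E(\Psi_h\mid a_h)\lesssim a_h^{4/5}.$$

Define

$$B_1=n\Big\|\sum_h\widehat w_hF_h-F\Big\|,\qquad B_2=\sum_h\Psi_h,\qquad B_3=\sum_{h:\,m_h\ge2}(n_h-a_h/\gamma)_+.$$

Since $n_h\le a_h/\gamma+(n_h-a_h/\gamma)_+$, the Cauchy–Schwarz inequality gives

$$\|\widetilde F-F\|\le B_1/n+\theta\min\big\{1,\ C(B_2/n)^{1/2}+B_3/n\big\}.\tag{5}$$

We have $\mathrm EB_1\le\sqrt n$. By concavity, $\mathrm EB_2\lesssim n^{4/5}(km)^{1/5}$ and $\mathrm EB_3\lesssim\mathrm E\sum_h\sqrt{n_h}\le(nkm)^{1/2}$. This proves the upper bound.

**Lower bound in (i).** Give probability $1/n$ to each of $\min(J_0,n)$ wide intervals, and the remaining probability to $(0,1]$. Let $X=l_H+1$ and $\gamma_h=\gamma$. Then $\widetilde F_h\le F_h$ everywhere. For each chosen wide interval, the event $\{n_h=1,a_h=0\}$ has probability at least $(1-\gamma)/e$, and on it $\sum_t(F_h-\widetilde F_h)(t)=(m_h-1)/2$. As $F=\mathrm E\sum_h\widehat w_hF_h$,

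$$\mathrm E\|\widetilde F-F\|\ge\frac1k\,\mathrm E\sum_h\widehat w_h\sum_t(F_h-\widetilde F_h)(t)\gtrsim\theta\,\frac{\min(J_0,n)}n.$$

Together with (4), this proves (i).

**Part (ii).** Replacing one respondent changes each of $B_1,B_2,B_3$ by at most a constant. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely $B_j\le\mathrm EB_j+n^{3/4}$ for $j=1,2,3$ and all large $n$. Then (5) is at most a constant times $n^{-1/8}+\min\{m/k,m^2/n\}^{1/10}$, which proves sufficiency. Necessity follows from the lower bound in (i) and bounded convergence.

**Upper bound in (iii).** Let $T_i$ be the split point and $\Delta_i=\mathbb 1\{X_i\le T_i\}$. At the observed split points, $\widetilde F_h$ is the isotonic regression of $\Delta_i$ on $T_i$ (Groeneboom and Wellner 1992).

Condition on $a_h=a\ge1$. Let $d\ge1$ be an integer and $l_h<t\le r_h-d$. If $M\ge1$ of the split points fall in $[t,t+d)$, the min–max formula for isotonic regression gives

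$$\widetilde F_h(t)\le F_h(t+d-1)+\max_{j\ge M}|\Sigma_j|/j.$$

Here $\Sigma_j$ are the partial sums of $\Delta_i-F_h(T_i)$ over $T_i<t+d$, taken in decreasing order of $T_i$. By Doob's inequality on dyadic ranges of $j$, the last term has mean at most $CM^{-1/2}$ given the split points. If $M=0$, we bound the error by one. Lemma 1(b) and (1) now give

$$\mathrm E(\widetilde F_h(t)-F_h(t))_+\le F_h(t+d-1)-F_h(t)+C\{m/(ad)\}^{1/2}.$$

This inequality is trivial for $t>r_h-d$, and the negative part is symmetric. Summing over the interior points and taking $d=\lceil ma^{-1/3}\rceil$, we get

$$\mathrm E\sum_t|\widetilde F_h(t)-F_h(t)|\lesssim d-1+m\Big(\frac m{ad}\Big)^{1/2}\lesssim m\min\Big\{(a+1)^{-1/3},\Big(\frac m{a+1}\Big)^{1/2}\Big\}.$$

The final bound also holds for $a=0$. For $\alpha\in\{1/3,1/2\}$, Lemma 1(b) and concavity give $\mathrm E\sum_{h:m_h\ge2}\widehat w_h(a_h+1)^{-\alpha}\lesssim(km/n)^\alpha$. With $e_h\le1$ and $\mathrm EB_1\le\sqrt n$, this proves the upper bound.

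**Lower bound in (iii).** Let $C_1$ be a large constant. If $m\le C_1$ or $n\le C_1$, the claim follows from (4). Otherwise put

$$J_1=\min(J_0,\lfloor n/C_1\rfloor),\qquad a=n/J_1,\qquad d=\lceil ma^{-1/3}\rceil,\qquad\nu=ad/m.$$

Then $\nu$ is large, $d/m$ is small, and $\nu^{-1/2}\le d/m$. Since $\nu^{-1/2}\asymp\min\{a^{-1/3},(m/a)^{1/2}\}$ and $1/a\asymp\min(1,km/n)$, it suffices to prove a lower bound of order $\theta\nu^{-1/2}$.

Let $H$ be uniform on $J_1$ wide intervals. Given $H$, let $X$ be uniform on the multiples of $4d$ in $\mathbf u_H$, and let everybody answer. Each $F_h$ has of order $m/d$ equal jumps, each of size at least $2\nu^{-1/2}$. Put $\phi(j)=\mathrm{dist}(j,4d\mathbb Z)$ and $j_{h,y}=\min\{j:\widetilde F_h(j)\ge y\}$. Since $\phi$ is 1-Lipschitz and $\phi(X)=0$, summation by parts gives

$$k\|\widetilde F-F\|\ge\sum_h\widehat w_h\int_0^1\phi(j_{h,y})\,dy.\tag{6}$$

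Fix $h$, a multiple $t_0$ of $4d$ with $\mu=F_h(t_0)\in[1/4,3/4]$, and a level $y$ with $|y-\mu|<\nu^{-1/2}$. As $t_0$ varies, these levels fill a set of measure $\gtrsim(m/d)\nu^{-1/2}$. Write $t_i=t_0+id$ and

$$W[v,v')=\sum_i\mathbb 1\{H_i=h,\ v\le T_i<v'\}(\Delta_i-y).$$

The convex minorant characterization of isotonic regression gives $W[j_{h,y},v)\ge0$ for $v>j_{h,y}$ and $W[v,j_{h,y})\le0$ for $v<j_{h,y}$. Hence $t_1<j_{h,y}<t_3$, and so $\phi(j_{h,y})\ge d$, whenever the following hold for some $B>0$:

$$\max_{j\le t_1}W[j,t_1)\le B\sqrt\nu,\qquad\min_{j\ge t_3}W[t_3,j)\ge-B\sqrt\nu,\tag{7}$$

$$W[t_1,t_2)<-B\sqrt\nu,\qquad W[t_2,t_3)>B\sqrt\nu.\tag{8}$$

The expected number of splits of $\mathbf u_h$ at each interior point has order $\nu/d$, and $F_h(t)-y\le-\nu^{-1/2}$ for $t<t_0$. Thus

$$\mathrm EW[j,t_1)\le\sqrt\nu\,\{C-c(t_1-j)/d\},\qquad l_h<j\le t_1.$$

By Lemma 1(a), the maximal deviation from this mean over $t_1-j\le2^id$ has second moment $\lesssim2^i\nu$. The right-hand side is treated in the same way. So for large $B$, (7) fails with probability $\lesssim\sum_{i\ge0}2^i/(B+2^i)^2$, which tends to zero as $B\to\infty$.

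Fix $B$ large, and then $C_1$ large. With probability at least $1/2$, (7) holds, $n_h\ge a/2$, and each of $[t_1,t_2)$ and $[t_2,t_3)$ contains between $c\nu$ and $C\nu$ splits of $\mathbf u_h$. Condition on all $(H_i,T_i)$ and on the answers with $T_i\notin[t_1,t_3)$. The answers entering (8) are then independent Bernoulli$(\mu)$ variables. By the Berry–Esseen theorem, (8) has conditional probability at least $c$ on the event just described.

It follows that $\mathrm E\,\widehat w_h\phi(j_{h,y})\gtrsim d/J_1$. Substitution in (6) gives $\mathrm E\|\widetilde F-F\|\gtrsim\theta\nu^{-1/2}$. □

**Lemma 2** *Put $\Lambda=1$ if $s=2$, and let $\sigma^2=m+D^2/(b\Lambda)$. Given $H=h$ and $A=1$,*

$$\mathrm EZ(t)=(\beta*F_h)(t)\,\mathbb 1\{l_h<t<r_h\},\qquad\mathrm E\sum_tZ(t)^2\lesssim\sigma^2.$$

*Moreover,*

$$\frac{b-1}k\le\rho,\qquad\frac{\sigma^2}{nk}\lesssim\rho^2,\qquad\frac{\sigma^2}{nk}\lesssim\frac\theta n+\theta^{4/3}n^{-2/3}\log n.\tag{9}$$

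*Proof of Lemma 2* Condition also on $X$. Then $\mathrm EU=\Delta$ and $\mathrm EV_g=\Delta-g*\Delta$. Hence $\mathrm EY=\beta*\Delta$, which gives the mean.

Let $p=|S|/(m_h-1)\ge1/(2D)$. By (1), a set with $j$ interior points lies in $S^*$ with probability at most $p^j/c_0$. For the sets used in the weights $\xi_T$, this probability is at least $c_0p^j/2$. Therefore

$$\mathrm E\,\xi_T\xi_{T'}\lesssim D^{|T\cap T'|}.\tag{10}$$

Write $|\cdot|_1$ and $|\cdot|_2$ for the usual sequence norms. By (10), $\mathrm E(g*U)(t)^2\lesssim1+D|g|_2^2$ for every probability mass function $g$. For $s=2$ we have $D\asymp m$, and summing over the interior points proves the second moment bound. For $s\ge3$, the term $\beta*\kappa*\omega*U$ contributes $\lesssim m$, because $|\beta*\kappa*\omega|_2^2\le1/D$.

For the other two terms, note that

$$|V_g|_1=\sum_{t'<X\le t}g(t-t')\,\xi_{\{t',t\}}.$$

The coefficients sum to $\mu_g=\sum_vvg(v)$. Those of the pairs meeting a given pair sum to at most 2. So (10) gives

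$$\mathrm E|V_g|_1^2\lesssim\mu_g^2+D\mu_g+D^2\sum_vvg(v)^2.$$

We have $\Lambda\ge\log(2D/b)\ge\log2$, $\mu_\kappa\le2D/\Lambda$ and $\sum_vv\kappa(v)^2=1/\Lambda$. The bound is therefore $\lesssim D^2/\Lambda$ for $g=\kappa$, and it is $\lesssim D^2$ for $g=\omega$. By Young's inequality,

$$|\beta*V_\kappa|_2^2\le\frac{|V_\kappa|_1^2}b,\qquad|\beta*\kappa*V_\omega|_2^2\le|\kappa|_2^2|V_\omega|_1^2\le\frac{2|V_\omega|_1^2}{b\Lambda^2}.$$

This proves the second moment bound.

The definition of $b_0$ gives $(b_0-1)/k\le\rho$ and

$$\{k/(Nb_0)\}^{1/2}\asymp\min\{(k/N)^{1/2},N^{-1/3}\}.\tag{11}$$

If $b=D$, then $\sigma^2\lesssim m$ and (9) follows. Otherwise $b=b_0$ and

$$\frac{D^2}{nkb}\asymp\frac{\lambda k}{Nb_0}\le\lambda N^{-2/3}\le\theta^{4/3}n^{-2/3}\log n.$$

This gives the last bound in (9), and the middle one for $s=2$. For $s\ge3$, the middle bound is clear if $D^2\le kb$. If $D^2>kb$, then $(2D/b)^2\ge4k/b_0\ge\min(k,N^{1/3})$. Since $N\ge n$, we get $\Lambda\ge\lambda/6$, and (11) completes the proof. □

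**Lemma 3** *We have $f(0)=1$ and $|f|\le4^K$. If $a\sim\mathrm{Bin}(n-1,\alpha)$ with $0<\alpha<1$, then*

$$|\mathrm Ef(a)|\le\min\Big\{1,\frac4{K(n-1)\alpha}\Big\}.$$

*Proof of Lemma 3* The first two claims follow from the definition and from $\binom{n-1}a\ge\{(n-1)/K\}^a$ for $a\le K$. The Chebyshev polynomial of degree $K$ satisfies

$$\mathsf T_K(1-2x)=\sum_{j=0}^K\frac K{K+j}\binom{K+j}{2j}(-4x)^j.$$

With $y=\alpha/(1-\alpha)$ and $x=(n-1)y/(4K)$, this gives

$$\mathrm Ef(a)=(1+y)^{-(n-1)}\,\frac{1-\mathsf T_K(1-2x)}{2K^2x}.$$

If $x\le1$, then $0\le1-\mathsf T_K(1-2x)\le\min(2,2K^2x)$. If $x>1$, then

$$|\mathsf T_K(1-2x)|\le(4x)^K\le\binom{n-1}Ky^K\le(1+y)^{n-1}.$$

In both cases $|\mathrm Ef(a)|\le\min\{1,1/(K^2x)\}$. □

*Proof of Theorem 2* **Upper bounds.** Let $z_\ell(t)$ be the mean of $Z(t)$ for a respondent in group $\ell$ who answers Qu2. By Lemma 2, $0\le z_\ell\le1$ and $\sum_tz_\ell(t)\le m$. Let $\alpha_\ell$ be the probability of belonging to group $\ell$ and answering, and $\alpha_\ell'$ that of belonging to it and refusing. Then $\alpha'_\ell\le\alpha_\ell/\gamma$. Put

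$$F^\circ(t)=\mathrm P(r_H\le t)+\sum_\ell(\alpha_\ell+\alpha'_\ell)z_\ell(t).$$

Because $\gamma_h$ is constant within groups, Lemma 2 gives $\|F^\circ-F\|\le(b-1)/k\le\rho$. The weight in (3) vanishes when $a_\ell=0$, so

$$\mathrm E\widehat F(t)-F^\circ(t)=-\sum_\ell\alpha'_\ell\,z_\ell(t)\,\mathrm Ef(\mathrm{Bin}(n-1,\alpha_\ell)).$$

By Lemma 3,

$$\|\mathrm E\widehat F-F\|\lesssim\rho+\theta\min\{1,J/(n\log n)\}.\tag{12}$$

The last term is at most $1/n$ when $J=1$, and it is always at most $\tau$.

We turn to $v=k^{-1}\sum_t\mathrm{Var}\,\widehat F(t)$. Lemma 1(b) with $j=2,3$ gives $\mathrm E[n_\ell^3;\,a_\ell\le K]\lesssim K^3\min(1,\mathrm En_\ell)$. Since $(\log16)/30<1/10$,

$$\Gamma:=\frac{16^K}n\sum_\ell\mathrm E[n_\ell^3;\,a_\ell\le K]\lesssim n^{1/10}\min(1,J/n).$$

The first term of (3) has variance at most $1/n$. For the second term, condition on the group labels and the response indicators. By Lemmas 1(b), 2 and 3, the conditional variances contribute to $v$ at most a constant times

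$$\frac{\sigma^2}{kn^2}\sum_\ell\mathrm E\Big[\frac{n_\ell^2\{1+f(a_\ell)^2\}}{a_\ell};\,a_\ell\ge1\Big]\lesssim\frac{\sigma^2}{nk}(1+\Gamma).$$

The conditional mean is an average of $n$ i.i.d. variables in $[0,1]$ minus $\Phi_t/n$, where

$$\Phi_t=\sum_\ell(n_\ell-a_\ell)f(a_\ell)z_\ell(t).$$

Deleting a respondent from group $\ell$ changes $\Phi_t$ by at most $2\cdot4^Kn_\ell\mathbb 1\{a_\ell\le K\}z_\ell(t)$. The Efron–Stein inequality therefore gives $k^{-1}\sum_t\mathrm{Var}(\Phi_t/n)\lesssim m\Gamma/(nk)$. Altogether,

$$v\lesssim\frac1n+\frac{\sigma^2}{nk}(1+\Gamma)\lesssim\frac1n+\theta n^{-9/10}+\theta^{4/3}n^{-17/30}\log n.\tag{13}$$

If $J\le n^{9/10}$, then $\Gamma\lesssim1$, and $v\lesssim\rho^2$ by (9). This includes the case of $\mathcal P_0$. Otherwise $\tau\ge\theta n^{-1/10}/\log n$, and (13) gives

$$v\lesssim n^{-1}+\tau n^{-1/2}+\tau^{4/3}n^{-1/3}\lesssim n^{-1}+\tau^2.$$

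Since $\mathrm E\|\widehat F-\mathrm E\widehat F\|\le\sqrt v$, both upper bounds follow.

**Lower bound of order $\rho$.** By (4) and (11), we may assume $k/(Nb_0)\ge2/n$. This implies $m/b_0\ge2\lambda s^2\ge8$ and $N^{1/3}\le\sqrt n$. In particular, $m/b_0\le\min(k,n)$.

Divide the first $k'=m\lfloor k/m\rfloor\ge k/2$ cells into blocks of width $m$. Let everybody state the block containing $X$ and answer Qu2. In the middle halves of the blocks, place a total of order $k/b_0$ non-overlapping tents $\varphi_i(t)=(b_0-|t-t_i|)_+$ with integer centers. For signs $\epsilon_i$ and $0<\eta\le1/2$, define

$$F_\epsilon(t)=\frac1{k'}\Big\{t+\eta\sum_i\epsilon_i\varphi_i(t)\Big\},\qquad0\le t\le k'.$$

Each of the $k'$ cells has mass at least $1/(2k')$. If the sign of one tent $\varphi$ is changed, the chi-square divergence for one observation satisfies

$$\chi^2\le\frac{8\eta^2}{k'}\sum_{t<t'}\mathrm P\big((t,t']\text{ is offered}\big)\frac{\{\varphi(t')-\varphi(t)\}^2}{t'-t}.$$

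Here the sum is over sub-intervals of the block containing the tent, and the probability is conditional on that block.

A proper sub-interval sharing an endpoint with the block is offered with probability $\lesssim s/m$. It contributes only if its length is at least $m/4$. These terms therefore sum to $\lesssim sb_0^3/m^2$.

The other sub-intervals occur only if $s\ge3$, each with probability $\lesssim(s/m)^2$. Since $\sum_t\{\varphi(t+j)-\varphi(t)\}^2\le4b_0\min(j,b_0)^2$, they sum to

$$\lesssim(s/m)^2b_0^3\{1+\log(m/b_0)\}\lesssim(s/m)^2b_0^3\lambda.$$

Thus $n\chi^2\lesssim\eta^2Nb_0^3/k^3$. Take $\eta=c\{k^3/(Nb_0^3)\}^{1/2}\le c$ with $c$ small. As $\sum_t\varphi(t)=b_0^2$, Assouad's lemma gives a lower bound of order

$$\frac k{b_0}\cdot\frac{\eta b_0^2}{k^2}\asymp\Big(\frac k{Nb_0}\Big)^{1/2}.$$

By (4) and (11), the minimax risk over $\mathcal P_0$, and hence over $\mathcal P$, is $\gtrsim\rho$.

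**Lower bound of order $\tau$.** We use moment matching, as in Wu and Yang (2019) and Zeng et al. (2024). By (4), we may assume that $n$ is large and $\tau\ge n^{-1/2}$, so that $km\ge\sqrt n$. Put $L=\lceil2\log n\rceil$ and $J_1=\min(J_0,nL)\ge\sqrt n/8$.

Let $x_i=2+2L^2\{1-\cos(i\pi/L)\}$ for $0\le i\le L$. Let $g_i$ be the Lagrange weights for evaluating at zero a polynomial of degree at most $L$ from its values at these nodes. The sign of $g_i$ is $(-1)^i$. Applying the interpolation formula to $\mathsf T_L(1-(x-2)/(2L^2))$ gives

$$\sum_i|g_i|=\mathsf T_L(1+L^{-2})\le\cosh\sqrt2<3.$$

Define a finitely supported signed measure $\nu$ on $[1,6L^2]$ by

$$\int\phi\,d\nu=\phi(1)-\sum_ig_i\,\frac{\phi(x_i)-\phi(1)}{x_i-1}.$$

The right-hand side equals $\phi(0)$ for polynomials of degree at most $L$. Writing $\bar\nu$ for the total mass of $|\nu|$, we have

$$\int d\nu=1,\qquad\int x^j\,d\nu=0\quad(1\le j\le L),\qquad1\le\bar\nu\le\int x\,d|\nu|\le10.\tag{14}$$

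We construct two priors, indexed by $\epsilon=\pm1$. For each of $J_1$ wide intervals, draw $\zeta_h$ independently from $|\nu|/\bar\nu$ and set $\epsilon_h=\epsilon\,\mathrm{sign}\,\nu\{\zeta_h\}$. In this interval, let $X=r_h$ if $\epsilon_h=1$ and $X=l_h+1$ otherwise.

With $\eta=1/(240nL)$, give mass $\eta\zeta_h$ to stating $\mathbf u_h$ and answering, and mass $\eta(1-\gamma)$ to stating it and refusing. Give mass 1 to the interval $(0,1]$, and normalize by the total mass $W\ge1$. The resulting law belongs to $\mathcal P$, because $\gamma_h\ge1/(2-\gamma)\ge\gamma$.

Consider the functional

$$\vartheta=\frac1k\,\mathrm E\Big(X-\frac{l_H+1+r_H}2\Big)=\frac\eta{2kW}\sum_h(m_h-1)(\zeta_h+1-\gamma)\epsilon_h.$$

By (14), $(\zeta_h+1-\gamma)\epsilon_h$ has prior mean $\epsilon(1-\gamma)/\bar\nu$ and second moment at most $240L^2$. Markov's inequality gives $\mathrm P(W>2)\le11/240$. Since $L^2/J_1\to0$, Chebyshev's inequality shows that, with prior probability at least $0.9$,

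$$\epsilon\vartheta\ge c\,\theta\eta J_1\gtrsim\tau.\tag{15}$$

Suppose first that the sample size is Poisson with mean $2nW$. Under either prior, the data from different intervals are then independent. The counts of refusals and of the interval $(0,1]$ carry no information about $\epsilon$. The remaining data for $\mathbf u_h$ can be generated from $a_h\sim\mathrm{Poisson}(2n\eta\zeta_h)$ and, when $a_h\ge1$, the sign $\epsilon_h$. Their two laws are thus at total variation distance at most

$$\frac1{\bar\nu}\sum_{a\ge1}\Big|\int e^{-2n\eta x}\frac{(2n\eta x)^a}{a!}\,d\nu(x)\Big|\le\sum_{j>L}\frac{(L/10)^j}{j!}\le e^{-L}\le n^{-2}.$$

Here we expanded the exponential and used (14) and $2n\eta x\le L/20$. Over all intervals, the distance is at most $L/n$. The Poisson sample contains at least $n$ respondents with probability tending to one, uniformly in $W\ge1$. Hence the two mixtures for sample size $n$ are also at distance $o(1)$. By (15), every estimator of $\vartheta$ has maximal expected absolute error $\gtrsim\tau$.

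Finally, $\mathrm EX/k=1-k^{-1}\sum_{t=1}^{k-1}F(t)$, and the other term of $\vartheta$ is estimated by a sample mean with expected error at most $n^{-1/2}$. Therefore $R(G,\mathcal P)+n^{-1/2}\gtrsim\tau$ for every $G$, and (4) completes the proof. □

*Proof of Corollary 1* Since $\rho\le2n^{-1/3}$, (12) shows that the bias of each of the three copies tends to zero over $\mathcal P_0$. The same holds over $\mathcal P$ if $\tau\to0$. By (13), for fixed $\varepsilon>0$ the loss of a copy exceeds $\varepsilon$ with probability $O(n^{-17/30}\log n)$. The probability that this happens for at least two copies is $O(n^{-17/15}\log^2n)$, which is summable. At each point, the median lies between the values of any two copies. By the Borel–Cantelli lemma, its loss is therefore almost surely at most $2\varepsilon$ for all large $n$.

Conversely, truncate a strongly consistent estimator to $[0,1]$. By bounded convergence, its expected loss tends to zero along every sequence of laws from $\mathcal P$. Theorem 2 then forces $\tau\to0$. □
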